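# Bounds on regeneration times and convergence rates for Markov chains with a multi-step drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail of the regeneration time $T$ of a Markov chain is usually bounded from a minorisation on a set $C$ and a one-step drift towards $C$. We allow an $m$-step drift $P^mV\le\lambda V+b\mathbb 1_C$ and a $k$-step minorisation $P^k(x,\cdot)\ge\varepsilon\varphi(\cdot)$, $x\in C$, with an initial law that integrates $V,\dots,P^{m-1}V$. For $k\le m$ we show that the tail of $T$ decays with exponent at least
$$\frac{\log\lambda\,\log(1-\varepsilon)}{k\log J-m\log(1-\varepsilon)},\qquad J=\max\{1,(\lambda+b-\varepsilon)/\lambda\}.$$
This contains the bound of Roberts and Tweedie ($k=m=1$). As $\varepsilon\to0$ it is $m/k$ times the exponent obtained from the $m$-skeleton. It is exactly optimal under the weaker drift condition used in its proof. Under the stated drift condition it is, together with its extension to $k>m$, within a factor 5 of optimal for all parameter values. A second bound, governed by $\lceil m/k\rceil$, is asymptotically optimal as $b\to\infty$ with $\lambda,k,m$ fixed. We deduce bounds for ergodic averages. We also obtain total variation rates when $C$ contains a large enough level set of $V$, or when the chain is reversible with non-negative spectrum.

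*Keywords:* Regeneration times; Multi-step drift; Geometric ergodicity; Rates of convergence; Shift coupling; Optimal bounds

## 1. Introduction

Most computable convergence rates for general Markov chains rest on a bound for the tail of a regeneration time. The standard bound, due to Roberts and Tweedie (1999), needs a function that contracts in a single step. Often a natural function contracts only after several steps, and one then passes to a skeleton of the chain. We show that this can lose an arbitrarily large factor in the exponent, and that the loss can be avoided.

The new bounds are proved in Section 2. In Section 3 we compare them with earlier methods and with the best possible bound. Sections 4 and 5 apply them to convergence rates.

Let $\boldsymbol X=\{X_n\}$ be a Markov chain with kernel $P$ on a standard Borel space $\mathsf X$. Suppose that, for some $k\ge1$, $0<\varepsilon<1$ and probability measure $\varphi$,
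$$P^k(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C.\tag{1}$$
Suppose also that, for some $m\ge1$, $0<\lambda<1$, $b<\infty$ and $V:\mathsf X\to[1,\infty)$,
$$P^mV\le\lambda V+b\mathbb 1_C.\tag{2}$$
We call an initial law $\mu$ *admissible* if $\mu(P^jV)<\infty$ for $0\le j<m$. When $m=1$ this is the usual requirement $\mu(V)<\infty$.

The time $T$ comes from the splitting of Nummelin (1978) and Athreya and Ney (1978). *Attempts* to regenerate begin at the times
$$s_1=\inf\{n\ge0:X_n\in C\},\qquad s_{j+1}=\inf\{n\ge s_j+k:X_n\in C\}.$$
For $x\in C$ write $\varepsilon\varphi(\mathrm dy)=g(x,y)P^k(x,\mathrm dy)$, with $0\le g\le1$ jointly measurable. Let $\xi_n$ be independent uniform variables on $(0,1)$, independent of $\boldsymbol X$. An attempt begun at $s$ *succeeds* if $\xi_{s+k}\le g(X_s,X_{s+k})$, and $T=s+k$ for the first successful attempt.

The chain is Markov in the filtration generated by $(X_n,\xi_n)$. Given the past at its start, an attempt succeeds with probability $\varepsilon$, and then ends with law $\varphi$. Failure is described by the kernel
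$$Q(x,\cdot)=P^k(x,\cdot)-\varepsilon\varphi(\cdot),\qquad x\in C,$$
which has mass $1-\varepsilon$. We call $T$ the regeneration time, although for $k>1$ the tours it defines need not be independent. Let $\beta^*$ be the radius of convergence of $\mathsf E_\mu[\beta^T]$.

For $k=m=1$ and admissible $\mu$, Roberts and Tweedie (1999, Theorem 2.3) prove that
$$\log\beta^*\ge\frac{\log\lambda\,\log(1-\varepsilon)}{\log J_{RT}-\log(1-\varepsilon)},\qquad J_{RT}=\max\Big\{1,\frac{\sup_CPV-\varepsilon}{\lambda}\Big\}.\tag{3}$$
Baxendale (2005) shows that the same exponent bounds the convergence rate of reversible chains with non-negative spectrum. Qin and Hobert (2021) show that it is attained, up to the rounding of one quantity to an integer. Jerison (2019, Theorem 1.7) removes a linear factor from the associated tail bound and allows $k>1$; see also Zhang and Xie (2026, Lemma 6). All of these use a one-step drift.

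For $m>1$, Cowles and Rosenthal (1998) apply the one-step theory to $P^m$, with $k$ a multiple of $m$. Connor and Fort (2009) and Zurkowski et al. (2013) give criteria for geometric and subgeometric ergodicity under drift at state-dependent or random times.

Our main result, for $k\le m$ and admissible $\mu$, is
$$\log\beta^*\ge\frac{\log\lambda\,\log(1-\varepsilon)}{k\log J-m\log(1-\varepsilon)},\qquad J=\max\Big\{1,\frac{\lambda+b-\varepsilon}{\lambda}\Big\}.\tag{4}$$
The skeleton method multiplies the whole denominator of Eq. (3) by $m$. In Eq. (4) the lag $m$ multiplies only the term that vanishes with $\varepsilon$. The reason is that the chain consists of $m$ interleaved skeletons, and Eq. (2) forces every one of them to return to $C$.

The substantial gains are for $m>1$. For $m=1$ we recover the bounds of Roberts and Tweedie and of Jerison under a somewhat weaker hypothesis. We find the optimal exponent exactly for a weaker form of the drift condition (Theorem 3.1). Under Eq. (2) itself we do not find it exactly for all parameters. We determine it to within a factor 5 in all cases (Theorem 3.2), and asymptotically as $b\to\infty$ (Theorem 3.3).

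## 2. Bounds on the tails of regeneration times

It costs nothing to work with the more general condition
$$P^mV\le\lambda V\ \text{ on }C^c,\qquad P^mV\le\kappa V+b\ \text{ on }C,\tag{5}$$
where $\kappa\ge\lambda$ and $b\ge0$. Eq. (2) is the case $\kappa=\lambda$. Iterating $P^mV\le\kappa V+b$ and using $V\ge1$ shows that $\kappa+b\ge1$, so we only consider such parameters.

Let $\sigma=\inf\{i\ge0:X_{im}\in C\}$. By Eq. (5), $\lambda^{-(i\wedge\sigma)}V(X_{(i\wedge\sigma)m})$ is a supermartingale, so
$$\mathsf E_x[\lambda^{-\sigma}]\le V(x).\tag{6}$$
In particular all the $s_j$, and hence $T$, are almost surely finite from any starting point.

Throughout we write
$$\eta=-\log(1-\varepsilon),\qquad\ell=-\log\lambda,\qquad\Gamma(\Lambda)=\frac{\eta\ell}{m\eta+\Lambda}\quad(\Lambda\ge0).\tag{7}$$

We first put a known argument in the form we need. The use of Jensen's inequality is that of Roberts and Tweedie (1999), and the form of the conclusion is that of Jerison (2019). For drift conditions on residual kernels see also Hervé and Ledoux (2023).

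**Lemma 2.1.** *Assume Eq. (1). Let $m>0$ and $\Lambda\ge0$ be real, and suppose that $W:\mathsf X\to[1,\infty]$ satisfies*
$$PW\le\lambda^{1/m}W\ \text{ on }C^c,\qquad QW\le\lambda^{k/m}\mathrm e^{\Lambda/m}W\ \text{ on }C.\tag{8}$$
*Put $\gamma=\Gamma(\Lambda)$ and $\theta=m\gamma/\ell$. Then for all $n\ge0$*
$$\mathsf P_\mu[T>n]\le\mu(W)^\theta\,\mathrm e^{-\gamma(n-k+1)}.\tag{9}$$

**Proof.** We have $\theta=m\eta/(m\eta+\Lambda)\in(0,1]$ and $(1-\theta)\eta=\theta\Lambda/m$. Let $U=W^\theta$. Jensen's inequality gives $PU\le\mathrm e^{-\gamma}U$ on $C^c$. On $C$ it gives
$$QU\le(1-\varepsilon)^{1-\theta}(QW)^\theta\le\mathrm e^{-(1-\theta)\eta+\theta\Lambda/m}\,\mathrm e^{-k\gamma}U=\mathrm e^{-k\gamma}U.$$

Define *decision times* by $t_0=0$, with $t_{i+1}=t_i+k$ if $X_{t_i}\in C$ and $t_{i+1}=t_i+1$ otherwise. Attempts begin exactly at the decision times at which the chain is in $C$. The two inequalities above therefore show that
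$$M_i=\mathrm e^{\gamma t_i}U(X_{t_i})\mathbb 1\{T>t_i\}$$
is a supermartingale.

Let $\nu=\min\{i:t_i\ge n-k+1\}$. This stopping time is bounded, and $t_\nu\le n$. Hence $M_\nu\ge\mathrm e^{\gamma(n-k+1)}$ on $\{T>n\}$. Since $\mathsf E_\mu[M_\nu]\le\mu(U)\le\mu(W)^\theta$, Eq. (9) follows. □

For integers $r\ge0$ put $b_r=b\sum_{i=0}^{r-1}\kappa^i$, with $b_0=0$, and define
$$J_r=\frac{\kappa^r+(b_r-\varepsilon)^+}{\lambda^r},\qquad\Lambda_1=\sum_{j=0}^{m-1}\log J_{\lfloor(j+k)/m\rfloor}.\tag{10}$$
Note that $J_r\ge1$ and $J_0=1$. Thus $\Lambda_1=k\log J_1$ when $k\le m$.

The function that takes account of all $m$ skeletons is the geometric mean
$$W=\big(V\cdot PV\cdots P^{m-1}V\big)^{1/m}.\tag{11}$$
By Hölder's inequality $\mu(W)\le\prod_{j<m}\mu(P^jV)^{1/m}$, which is finite for admissible $\mu$.

**Theorem 2.2.** *Assume Eqs. (1) and (5), with any $k,m\ge1$. Let $\gamma_1=\Gamma(\Lambda_1)$ and $\theta=m\gamma_1/\ell$. Then for all $n\ge0$*
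$$\mathsf P_\mu[T>n]\le\mu(W)^\theta\,\mathrm e^{-\gamma_1(n-k+1)}.\tag{12}$$
*In particular $\log\beta^*\ge\gamma_1$ for admissible $\mu$. Under Eq. (2) with $k\le m$, this is Eq. (4).*

**Proof.** We verify Eq. (8) at a point where $W$ is finite, since there is nothing to prove elsewhere. By Hölder's inequality,
$$PW\le\prod_{j=1}^m(P^jV)^{1/m}=W\,(P^mV/V)^{1/m}.\tag{13}$$
On $C^c$ this is at most $\lambda^{1/m}W$.

For $0\le j<m$ write $j+k=r_jm+i_j$ with $0\le i_j<m$. The $i_j$ form a permutation of $0,\dots,m-1$, and so $\sum_jr_j=k$. Iterating Eq. (5) gives $P^{rm}V\le\kappa^rV+b_r$ everywhere. Apply $P^{i_j}$ and use $P^{i_j}V\ge1$ to get
$$P^{j+k}V-\varepsilon\le\kappa^{r_j}P^{i_j}V+b_{r_j}-\varepsilon\le\lambda^{r_j}J_{r_j}\,P^{i_j}V.\tag{14}$$
On $C$ we have $QP^jV\le P^{j+k}V-\varepsilon$, because $\varphi(P^jV)\ge1$. Hölder's inequality for the measure $Q(x,\cdot)$ now gives
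$$QW\le\prod_{j=0}^{m-1}\big(\lambda^{r_j}J_{r_j}P^{i_j}V\big)^{1/m}=\lambda^{k/m}\mathrm e^{\Lambda_1/m}W.$$
Lemma 2.1 completes the proof. □

If $m=1$, $PV\le\lambda V$ on $C^c$ and $PV\le A$ on $C$, then Eq. (2) holds with $b=A-\lambda$. With this $b$, Theorem 2.2 gives Eq. (3) for $k=1$, and the tail bound of Jerison (2019, Theorem 1.7) for general $k$. When $V$ is not constant on $C$, a smaller $b$ is often available.

Theorem 2.2 in effect credits the chain with $m/k$ attempts for each return of all the skeletons to $C$. But one attempt meets at most $k$ skeletons, so meeting all of them takes $\lceil m/k\rceil$ attempts. The next result exploits this. Put
$$q=\lceil m/k\rceil,\qquad u=m-(q-1)k\ge1,\qquad a=\lambda^{-1/m}.$$
We use the familiar weighted sum $S=\sum_{i=0}^{m-1}a^iP^iV$ (cf. Meyn and Tweedie, 1993, Ch. 16). Since $aPS+V=S+\lambda^{-1}P^mV$, Eq. (2) gives
$$aPS\le S+(b/\lambda)\mathbb 1_C.\tag{15}$$

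**Theorem 2.3.** *Assume Eqs. (1) and (2), with any $k,m\ge1$. Let*
$$K=1+\frac{b\,qk\,a^{k-1}}{\lambda u},\qquad\Lambda_2=\frac mq\log K,\qquad\gamma_2=\Gamma(\Lambda_2),\qquad\theta=\frac{m\gamma_2}{\ell}.\tag{16}$$
*Then for admissible $\mu$ and all $n\ge0$*
$$\mathsf P_\mu[T>n]\le\Big(1+\frac n{qk}\Big)\Big(\frac{\mu(S)}u\Big)^\theta\mathrm e^{-\gamma_2(n-k+1)},\tag{17}$$
*and so $\log\beta^*\ge\gamma_2$.*

**Proof.** For $0\le i<m$ let $\zeta_i$ be the first time $n\equiv i\pmod m$ with $X_n\in C$. By Eq. (6), $\mathsf E_x[a^{\zeta_i}]\le a^iP^iV(x)$.

Every visit to $C$ before $s_q$ lies in one of the intervals $[s_j,s_j+k)$, $j<q$. These intervals meet at most $(q-1)k$ residue classes modulo $m$. Hence $\zeta_i\ge s_q$ for at least $u$ values of $i$. It follows that $ua^{s_q}\le\sum_ia^{\zeta_i}$, and so
$$\mathsf E_x[a^{s_q}]\le S(x)/u.\tag{18}$$

Let $D=s_q+k$. There are at most $qk$ visits to $C$ before $D$, none later than $s_q+k-1$. By Eq. (15), optional stopping, Fatou's lemma and Eq. (18),
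$$\mathsf E_x[a^DS(X_D)]\le S(x)+\frac b\lambda\,\mathsf E_x\Big[\sum_{t<D}a^t\mathbb 1_C(X_t)\Big]\le KS(x).$$

The event $\{T>D\}$ says that the first $q$ attempts fail, and it has probability $\mathrm e^{-q\eta}$. Also $a^\theta=\mathrm e^{\gamma_2}$ and $\theta\log K=(1-\theta)q\eta$. Hölder's inequality therefore gives
$$\mathsf E_x\big[\mathrm e^{\gamma_2D}S(X_D)^\theta;\,T>D\big]\le(KS(x))^\theta\,\mathrm e^{-(1-\theta)q\eta}=S(x)^\theta.\tag{19}$$

Put $D_0=0$ and $D_j=s_{jq}+k$ for $j\ge1$. The scheme of attempts starts afresh at each $D_j$. By Eq. (19) and the strong Markov property,
$$\mathsf E_\mu\big[\mathrm e^{\gamma_2D_j}S(X_{D_j})^\theta;\,T>D_j\big]\le\mu(S^\theta)\le\mu(S)^\theta.$$
By Eq. (18) and Jensen's inequality, $\mathsf E_x[\mathrm e^{\gamma_2D}]\le\mathrm e^{\gamma_2k}(S(x)/u)^\theta$. Hence
$$\mathsf E_\mu\big[\mathrm e^{\gamma_2D_{j+1}};\,T>D_j\big]\le\mathrm e^{\gamma_2k}(\mu(S)/u)^\theta.$$

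Finally, $D_j\ge jqk$. So if $T>n$, there is some $0\le j\le n/(qk)$ with $T>D_j$ and $D_{j+1}\ge n+1$. Markov's inequality, summed over these $j$, gives Eq. (17). □

The geometric mean also handles a drift at an independent random lag, such as a drift for the resolvent. Only the mean of the lag enters the exponent.

**Theorem 2.4.** *Let $(p_j)_{j\ge1}$ be a probability distribution with finite mean $m$, not necessarily an integer, and put $\bar p_j=\sum_{i>j}p_i$. Assume Eq. (1), and Eq. (5) with $P^m$ replaced by $\sum_jp_jP^j$. Then Eq. (9) holds with*
$$W=\prod_{j\ge0}(P^jV)^{\bar p_j/m},\qquad\Lambda=k\log\frac{\kappa+b}\lambda.$$

**Proof.** The weights $\bar p_j/m$ sum to one. All factors are at least one, so Hölder's inequality extends to the infinite product by monotone convergence. Using $\bar p_0=1$ and $\bar p_{j-1}=\bar p_j+p_j$, and then the inequality of arithmetic and geometric means,
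$$PW\le\prod_{j\ge1}(P^jV)^{\bar p_{j-1}/m}=W\Big(V^{-1}\prod_{j\ge1}(P^jV)^{p_j}\Big)^{1/m}\le W\Big(V^{-1}\sum_{j\ge1}p_jP^jV\Big)^{1/m}.$$
Thus $PW\le\lambda^{1/m}W$ on $C^c$, and $PW\le(\kappa+b)^{1/m}W$ everywhere. On $C$ this gives $QW\le P^kW\le(\kappa+b)^{k/m}W$, and Lemma 2.1 applies. □

From now on the lag $m$ is fixed, and $W$ is as in Eq. (11).

## 3. Ordering and optimality of the bounds on $\beta^*$

Assume Eq. (2) with $k\le m$. There are two standard reductions to the one-step theory.

The first uses the skeleton, which satisfies $P^m(x,\cdot)\ge\varepsilon\varphi P^{m-k}$ on $C$. Measured in steps of $\boldsymbol X$, the resulting exponent for its regeneration time is
$$\gamma_{\rm sk}=\frac{\eta\ell}{m\eta+m\log J}.$$
So $\gamma_1>\gamma_{\rm sk}$ whenever $k<m$ and $J>1$, and $\gamma_1/\gamma_{\rm sk}\to m/k$ as $\varepsilon\to0$.

The second uses Eq. (15) as a one-step drift for $S/\sum_{i<m}a^i$. Take $k=1$ and call the resulting exponent $\gamma_{\rm lin}$. Since $\lambda\sum_{i<m}a^i\le m$,
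$$\lim_{\varepsilon\to0}\frac{\gamma_1}{\gamma_{\rm lin}}\ge\frac{m\log(1+b/m)}{\log(1+b/\lambda)}.$$
With $k=1$, $\lambda$ fixed and $b=m\to\infty$, the gain over both reductions is therefore unbounded.

**Example 1** (*Antithetic samplers*)**.** Following Roberts and Tweedie (1999, Example 4), let $P(x,\cdot)=N(\rho x,1-\rho^2)$, $V(x)=1+x^2$ and $C=\{|x|\le\sqrt3\}$. Then $P^mV=\rho^{2m}V+2(1-\rho^{2m})$, so Eq. (2) holds for each $m$ with
$$\lambda=(1+\rho^{2m})/2,\qquad b=3(1-\rho^{2m})/2.$$
We take $|\rho|=3/4$ and $k=1$, with their value $\varepsilon=0.0248$. They obtain the exponent $0.0038$. Table 1 shows that $\gamma_1$ changes little with the lag over this range, while $\gamma_{\rm sk}$ deteriorates quickly. The gain at $m=1$ comes from using $\lambda+b$ in place of $\sup_CPV$.

*Table 1. Exponents for Example 1, all based on the same one-step minorisation*

| $m$ | 1 | 2 | 4 | 16 |
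|---|---|---|---|---|
| $\lambda$ | 0.781 | 0.658 | 0.550 | 0.500 |
| $b$ | 0.656 | 1.025 | 1.350 | 1.500 |
| $\gamma_{\rm sk}$ | 0.0100 | 0.0055 | 0.0030 | 0.0008 |
| $\gamma_1$ | 0.0100 | 0.0108 | 0.0113 | 0.0098 |

We now ask how much further any bound could go. For fixed $(\lambda,\kappa,b,\varepsilon,k,m)$, let $\gamma_{\rm opt}$ be the infimum of $\log\beta^*$ over all chains satisfying Eqs. (1) and (5) and all admissible $\mu$. We have shown that $\gamma_{\rm opt}\ge\gamma_1$, and that $\gamma_{\rm opt}\ge\gamma_2$ when $\kappa=\lambda$.

The upper bounds come from finite chains with an absorbing state $\partial\in C$, where $\varphi=\delta_\partial$ and $V(\partial)=1$. Eq. (5) holds at $\partial$ because $\kappa+b\ge1$. For such chains
$$\mathsf P_x[T>n]\ge\mathsf P_x[X_n\ne\partial].\tag{20}$$
The same inequality holds for any random time at which the chain has law $\varphi$. The upper bounds therefore apply however the regeneration time is constructed.

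For integers $1\le c\le N$, define a chain $Z(N,c)$ on $\{0,\dots,N-1\}\cup\{\partial\}$, with $C=\{0,\dots,c-1\}\cup\{\partial\}$. Call $t<c$ an *exit* if $k$ divides $t+1$ or if $t=c-1$. There are $\lceil c/k\rceil$ exits. The chain moves from $t$ to $t+1$ modulo $N$, except that from an exit it goes instead to $\partial$ with probability $\varepsilon$. The case $c=k=1$ is the example of Qin and Hobert (2021, Theorem 5).

For each $t<c$, one of $t,\dots,t+k-1$ is an exit, so Eq. (1) holds. Each circuit is survived with probability $(1-\varepsilon)^{\lceil c/k\rceil}$. Hence, if $Z(N,c)$ satisfies Eq. (5) for some $V$, then
$$\gamma_{\rm opt}\le\lceil c/k\rceil\,\eta/N.\tag{21}$$

**Theorem 3.1.** *Suppose that the constants in Eq. (5) satisfy $b_{\lceil k/m\rceil}\le\varepsilon$. This holds in particular if $b=0$, or if $k\le m$ and $b\le\varepsilon$. Then*
$$\gamma_{\rm opt}=\gamma_1=\frac{\eta\ell}{m\eta+k\log(\kappa/\lambda)}.$$

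**Proof.** Put $r=\lceil k/m\rceil$. The indices in the sum in Eq. (10) are at most $r$ and add up to $k$. So $\Lambda_1=k\log(\kappa/\lambda)$. Let
$$L=\eta/\gamma_1=[m\eta+k\log(\kappa/\lambda)]/\ell.$$
Induction from $\kappa+b\ge1$ gives $\kappa^r+b_r\ge1$, so $\kappa^r\ge1-\varepsilon$. Thus $\kappa^{k/m}\ge\min(1,\kappa^r)\ge1-\varepsilon$, which says that $L\ge k$.

If $L=k$, use $Z(k,k)$ with $V\equiv1$ in Eq. (21).

If $L>k$, take $N\equiv1\pmod m$ and $w=\lfloor N/L\rfloor+1$, with $N$ so large that $kw\le N$. Consider $Z(N,kw)$. For $t$ modulo $N$, let $f_t=\mathsf P_t[X_m\ne\partial]$, and let $\lambda_t$ equal $\kappa$ on $C$ and $\lambda$ off $C$. Each exit is counted $m$ times in $\prod_tf_t$, so
$$\prod_{t=0}^{N-1}\frac{f_t}{\lambda_t}=(1-\varepsilon)^{mw}\lambda^{-N}(\kappa/\lambda)^{-kw}=\mathrm e^{\ell(N-wL)}<1.$$
The map $t\mapsto t+m$ is a single cycle modulo $N$. Hence the series
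$$V_0(t)=\sum_{i\ge0}\frac1{\lambda_{t+im}}\prod_{j<i}\frac{f_{t+jm}}{\lambda_{t+jm}}$$
converges, and $\lambda_tV_0(t)=1+f_tV_0(t+m)$.

On the cycle put $V=BV_0$, with $B\ge1$ large enough that $V\ge1$. Then
$$P^mV(t)=f_tV(t+m)+1-f_t\le f_tV(t+m)+B=\lambda_tV(t),$$
so Eq. (5) holds. By Eq. (21), $\gamma_{\rm opt}\le w\eta/N$. This tends to $\eta/L=\gamma_1$ as $N\to\infty$. □

Since $V\ge1$, Eq. (2) implies Eq. (5) with $(\kappa,b)$ replaced by $(\lambda J,\min(b,\varepsilon))$. For $k\le m$, Theorem 2.2 gives the same exponent under this weaker hypothesis, namely that of Eq. (4). Theorem 3.1 shows that it is then exactly optimal, for all values of the parameters.

We next return to Eq. (2) itself. Let
$$J_r^0=1+b_r\lambda^{-r}=1+b(\lambda^{-1}+\dots+\lambda^{-r})$$
be the value of $J_r$ at $\varepsilon=0$. Then $J_r\le J_r^0$, and $J_r^0\ge\lambda^{-r}$ because $\lambda^r+b_r\ge1$.

**Theorem 3.2.** *Let $\kappa=\lambda$. For all $\lambda,b,\varepsilon,k,m$,*
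$$\gamma_1\le\gamma_{\rm opt}<5\gamma_1.\tag{22}$$
*Put $r=\max(1,\lfloor k/m\rfloor)$ and $\alpha=\ell^{-1}\log J_r^0$. If one of $k,m$ divides the other, then also*
$$\frac{\gamma_{\rm opt}}{\gamma_1}\le\frac\alpha{\lfloor\alpha\rfloor}\Big(1+\frac{q\eta}{\log J_r^0}\Big),\tag{23}$$
*and the right-hand side tends to one as $\varepsilon\to0$ and $\lambda\to1$ with $b,k,m$ fixed.*

**Proof.** First take, as in Qin and Hobert (2021), the chain on $\{1,\partial\}$ with $C=\{\partial\}$ and $P(1,\{1\})=p$, where $p^m<\lambda$. It satisfies Eq. (2) when $V(1)$ is large. Letting $p^m\uparrow\lambda$ in Eq. (20) gives
$$\gamma_{\rm opt}\le\ell/m.\tag{24}$$

Next let $n_0=\lfloor\alpha\rfloor$, so that $n_0\ge r$ and $n_0>\alpha/2$. The chain $Z(n_0m,rm)$ has $\lceil rm/k\rceil=q$ exits. Put $V(t)=v_{\lfloor t/m\rfloor}$, where
$$v_i=\lambda^i+b_i\quad(0\le i<r),\qquad v_i=\lambda^{i-n_0}\quad(r\le i\le n_0).$$
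All $v_i\ge1$, and $v_{n_0}=v_0=1$. So $P^mV(t)\le v_{i+1}$ when $\lfloor t/m\rfloor=i$.

For $i<r-1$ we have $v_{i+1}=\lambda v_i+b$, and for $i\ge r$ we have $v_{i+1}=\lambda v_i$. In the remaining case,
$$v_r=\lambda^{r-n_0}\le\lambda^rJ_r^0=\lambda v_{r-1}+b.$$
Thus Eq. (2) holds, and Eq. (21) gives
$$\gamma_{\rm opt}\le q\eta/(mn_0).\tag{25}$$

We claim that $\Lambda_1\le2m\alpha\ell/q$. If $k\le m$, then $\Lambda_1\le k\alpha\ell$ and $qk<2m$, which proves the claim. If $k>m$, then $q=1$ and $\Lambda_1\le m\log J^0_{r+1}$, and the claim follows from
$$J_{r+1}^0=J_r^0+b\lambda^{-r-1}\le J_r^0(1+b/\lambda)\le(J_r^0)^2.$$
By Eqs. (24) and (25),
$$\frac1{\gamma_1}=\frac m\ell+\frac{\Lambda_1}{\eta\ell}<\frac m\ell+\frac{4mn_0}{q\eta}\le\frac5{\gamma_{\rm opt}}.$$

If one lag divides the other, Eq. (10) gives $\Lambda_1\le m\alpha\ell/q$, and Eq. (23) follows from Eq. (25). The stated limit holds because $\alpha\ell=\log J_r^0\ge\log(1+b)$. □

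Finally we show that the ceiling in Theorem 2.3 is a real feature of the problem. Define $\Lambda_{\rm opt}$ by $\gamma_{\rm opt}=\Gamma(\Lambda_{\rm opt})$.

**Theorem 3.3.** *Let $\kappa=\lambda$, and fix $\lambda,k,m$. As $b\to\infty$,*
$$\Lambda_{\rm opt}=\frac m{\lceil m/k\rceil}\log b+O(1)\qquad\text{and}\qquad\frac{\gamma_{\rm opt}}{\gamma_2}\to1,$$
*both uniformly in $\varepsilon\in(0,1)$.*

**Proof.** Theorem 2.3 gives $\Lambda_{\rm opt}\le\Lambda_2=(m/q)\log b+O(1)$, and $\Lambda_2$ does not depend on $\varepsilon$.

For the converse, take $Z(N,k)$ with $N\ge k$ and $N\equiv k\pmod m$. Unwind the cycle onto the integers, so that $C$ becomes the union of the intervals $I_j=[jN,jN+k)$. The residues of $I_j$ modulo $m$ are $jk,\dots,jk+k-1$. Hence any $q$ consecutive intervals contain every residue.

It follows that $\sigma$ is bounded, so $V(t)=\mathsf E_t[\lambda^{-\sigma}]$ is finite. This function equals one on $C$ and satisfies $P^mV=\lambda V$ on $C^c$. For $t\in I_0$ we have $P^mV(t)=\lambda\mathsf E_t[\lambda^{-\tau}]$, where $\tau=\min\{i\ge1:X_{im}\in C\}$.

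Start from $t\in I_0$. For $0\le j<q$, the chain is absorbed on leaving $I_j$ with probability at most $(1-\varepsilon)^j$, and then $m\tau\le jN+k+m$. With probability $(1-\varepsilon)^q$ it survives $I_0,\dots,I_{q-1}$. In that case $m\tau\le qN+k$, since $I_1\cup\dots\cup I_q$ contains a point congruent to $t$. Therefore
$$P^mV(t)\le\lambda^{-k/m}\sum_{j=0}^qz^j,\qquad z=(1-\varepsilon)\lambda^{-N/m}.$$

Let $Y=b\lambda^{k/m}/(q+1)$. If $Y\ge1$ and $z^q\le Y$, the right-hand side is at most $b$, and Eq. (2) holds. The condition $z^q\le Y$ reads
$$N\le N_1:=[m\eta+(m/q)\log Y]/\ell.$$
For $b$ above a threshold depending only on $\lambda,k,m$, we have $Y\ge1$ and $N_1\ge k$. We can then choose $N$ as above with $N_1-m<N\le N_1$.

Eq. (21) gives $\gamma_{\rm opt}\le\eta/N$, that is,
$$\Lambda_{\rm opt}\ge N\ell-m\eta\ge(m/q)\log Y-m\ell=(m/q)\log b+O(1).$$
The second assertion follows from $1\le\gamma_{\rm opt}/\gamma_2\le\Lambda_2/\Lambda_{\rm opt}$. □

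When $k<m$ does not divide $m$, we have $m/q<k$, and so $\gamma_2>\gamma_1$ for large $b$. On the other hand, $\gamma_1>\gamma_2$ when $k\le m$ and $b\le\varepsilon$. In practice one uses the larger of the two.

## 4. Bounds for ergodic averages

In the last two sections we assume Eqs. (1) and (2), and that $P$ has an invariant probability measure $\pi$. We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

For any constant $B$, invariance and Jensen's inequality give $\pi(V\wedge B)\le\pi((\lambda^rV+b_r)\wedge B)$. Letting $r\to\infty$ and then $B\to\infty$, we find that $\pi$ is admissible, with
$$\pi(W)\le\pi(V)\le b/(1-\lambda).\tag{26}$$

Let $\Lambda_0$ be the value of $\Lambda_1$ at $\varepsilon=0$. For $k\le m$, $\Lambda_0=k\log(1+b/\lambda)$.

**Theorem 4.1.** *For admissible $\mu$,*
$$\mathsf E_\mu[T]\le\ell^{-1}\big[m\log\mu(W)+\Lambda_0/\varepsilon\big],\tag{27}$$
*and for all $n\ge1$*
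$$\Big\|\frac1n\sum_{j=1}^n\mu P^j-\pi\Big\|\le\frac1{n\ell}\Big[m\log\mu(W)+m\log\frac b{1-\lambda}+\frac{2\Lambda_0}\varepsilon\Big].\tag{28}$$

**Proof.** The proof of Theorem 2.2, with $\varepsilon$ replaced by zero, gives $P^kW\le\lambda^{k/m}\mathrm e^{\Lambda_0/m}W$. Put $F=m\log W\ge0$. By Jensen's inequality, $PF\le F-\ell$ on $C^c$ and $P^kF\le F-k\ell+\Lambda_0$ on $C$.

Let $t_i$ be the decision times of Lemma 2.1, and let $A_i$ be the number of attempts begun before $t_i$. Then $F(X_{t_i})+\ell t_i-\Lambda_0A_i$ is a supermartingale. Let $I$ be the index with $t_I=T$. The variable $A_I$ is geometric with mean $1/\varepsilon$. Stopping at $I\wedge i$ gives
$$\ell\,\mathsf E_\mu[t_{I\wedge i}]\le\mu(F)+\Lambda_0/\varepsilon.$$
Eq. (27) follows on letting $i\to\infty$ and using Jensen's inequality.

For Eq. (28) we use the shift coupling argument of Roberts and Rosenthal (1997). If $0\le f\le1$, the sums $\sum_{j=1}^nf(X_j)$ and $\sum_{j=1}^nf(X_{T+j})$ differ by at most $T$. The mean of the second sum does not depend on the initial law. So the left-hand side of Eq. (28) is at most $(\mathsf E_\mu[T]+\mathsf E_\pi[T])/n$. Now apply Eqs. (26) and (27). □

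For $k\le m$, the term of order $1/\varepsilon$ in these bounds carries no factor $m$. In Example 1 with $m=1$ and $\mu(V)=2$, Eq. (28) gives $207/n$. The best value in Roberts and Tweedie (1999, Table 3) is $531/n$.

## 5. Convergence in total variation

We first use the coupling of Rosenthal (1995); see Douc et al. (2004) for refinements under a one-step drift. As usual, it requires $C$ to contain a sufficiently large level set of $V$.

**Theorem 5.1.** *Assume Eqs. (1) and (2). Suppose that $V\ge d\ge1$ on $C^c$ and that $\lambda_2:=\lambda+b/(1+d)<1$. Put*
$$\Lambda'=\big(\Lambda_1-k\log(\lambda_2/\lambda)\big)^+,\qquad\theta=\frac{m\eta}{m\eta+\Lambda'},\qquad\gamma'=\frac{\eta\log\lambda_2^{-1}}{m\eta+\Lambda'}.$$
*Then for admissible $\mu$ and all $n\ge0$*
$$\|\mu P^n-\pi\|\le\prod_{j=0}^{m-1}\Big(\frac{\mu(P^jV)+b/(1-\lambda)}2\Big)^{\theta/m}\mathrm e^{-\gamma'(n-k+1)}.\tag{29}$$

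**Proof.** Start two copies of the chain from $\mu\times\pi$. At a decision time outside $C\times C$, let them take one step independently, with kernel $P_2=P\otimes P$.

At a decision time in $C\times C$, advance both by $k$ steps. With probability $\varepsilon$ they receive a common draw from $\varphi$ and move together thereafter. The failure kernel is
$$Q_2((x,y),\cdot)=Q(x,\cdot)\otimes Q(y,\cdot)/(1-\varepsilon).$$
Intermediate states are filled in from their conditional laws given the end points. Each copy is then a chain with kernel $P$. So $\|\mu P^n-\pi\|\le\mathsf P[T'>n]$, where $T'$ is the time of the common draw.

Let $h_j(x,y)=[P^jV(x)+P^jV(y)]/2$ and $H=\prod_{j<m}h_j^{1/m}$. Outside $C\times C$ we have $h_0\ge(1+d)/2$, so
$$h_m\le\lambda h_0+b/2\le\lambda_2h_0.$$
Since $P_2h_j=h_{j+1}$, the argument of Eq. (13) gives $P_2H\le\lambda_2^{1/m}H$ there.

On $C\times C$, averaging Eq. (14) over the two coordinates gives $Q_2h_j\le h_{j+k}-\varepsilon\le\lambda^{r_j}J_{r_j}h_{i_j}$. Hence
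$$Q_2H\le\lambda^{k/m}\mathrm e^{\Lambda_1/m}H\le\lambda_2^{k/m}\mathrm e^{\Lambda'/m}H.$$

The proof of Lemma 2.1 uses only the process at its decision times, so it applies to the pair, with $\lambda_2$, $\Lambda'$ and $H$. Bounding $(\mu\times\pi)(H)$ by Hölder's inequality and Eq. (26) gives Eq. (29). □

For reversible chains with non-negative spectrum on $L^2(\pi)$, no condition on level sets is needed. We use the following result of Jerison (2019, Theorem 1.3) for such chains. Let $T\ge1$ be a randomised stopping time which, from every initial law, is almost surely finite and satisfies $X_n\sim\varphi$ given $T=n$. If $\mathsf P_x[T>n]$ and $\mathsf P_\varphi[T>n]$ are both $O(\rho^n)$ with $\rho<1$, then $\|P^n(x,\cdot)-\pi\|=O(n\rho^n)$.

**Theorem 5.2.** *Assume Eqs. (1) and (2), and that $P$ is reversible with respect to $\pi$ with non-negative spectrum on $L^2(\pi)$. If $\delta_x$ is admissible, then*
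$$\liminf_{n\to\infty}\Big(-\frac1n\log\|P^n(x,\cdot)-\pi\|\Big)\ge\max(\gamma_1,\gamma_2).\tag{30}$$
*Let $\gamma_{\rm TV}$ be the infimum of the left-hand side over all such chains and points $x$, where $\pi$ need not have full support. Then $\gamma_{\rm TV}<5\gamma_1$. Moreover $\gamma_{\rm TV}/\gamma_2\to1$ as $b\to\infty$ with $\lambda,k,m$ fixed, uniformly in $\varepsilon$.*

**Proof.** Integrating Eq. (2) against $\pi$ and using Eq. (26) shows that $\pi(C)>0$. Since $\pi=\pi P^k\ge\varepsilon\pi(C)\varphi$, the law $\varphi$ is admissible. By Theorems 2.2 and 2.3, Jerison's result applies for every $\rho$ with $\mathrm e^{-\max(\gamma_1,\gamma_2)}<\rho<1$. This proves Eq. (30).

The chains constructed in the proofs of Theorems 3.2 and 3.3 have $\pi=\delta_\partial$. As in Qin and Hobert (2021), they are therefore reversible, with spectrum $\{1\}$ on $L^2(\pi)$. For them $\|P^n(x,\cdot)-\pi\|$ equals the right-hand side of Eq. (20). The upper bounds on $\gamma_{\rm opt}$ in those proofs thus hold for $\gamma_{\rm TV}$ as well. □

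## References

Athreya, K.B., Ney, P., 1978. A new approach to the limit theory of recurrent Markov chains. Trans. Amer. Math. Soc. 245, 493–501.

Baxendale, P.H., 2005. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Probab. 15, 700–738.

Connor, S.B., Fort, G., 2009. State-dependent Foster–Lyapunov criteria for subgeometric convergence of Markov chains. arXiv:0901.2453.

Cowles, M.K., Rosenthal, J.S., 1998. A simulation approach to convergence rates for Markov chain Monte Carlo algorithms. Statist. Comput. 8, 115–124.

Douc, R., Moulines, E., Rosenthal, J.S., 2004. Quantitative bounds on convergence of time-inhomogeneous Markov chains. Ann. Appl. Probab. 14, 1643–1665.

Hervé, L., Ledoux, J., 2023. Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. Electron. Commun. Probab. 28, article 58.

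Jerison, D.C., 2019. Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. Z. Wahrscheinlichkeitstheorie verw. Geb. 43, 309–318.

Qin, Q., Hobert, J.P., 2021. On the limitations of single-step drift and minorization in Markov chain convergence analysis. Ann. Appl. Probab. 31, 1633–1659. Theorem numbers refer to arXiv:2003.09555.

Roberts, G.O., Rosenthal, J.S., 1997. Shift-coupling and convergence rates of ergodic averages. Stochastic Models 13, 147–165.

Roberts, G.O., Tweedie, R.L., 1999. Bounds on regeneration times and convergence rates for Markov chains. Stochastic Process. Appl. 80, 211–229.

Rosenthal, J.S., 1995. Minorization conditions and convergence rates for Markov chain Monte Carlo. J. Amer. Statist. Assoc. 90, 558–566.

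Zhang, Y., Xie, Q., 2026. Wasserstein-$p$ central limit theorem rates: from local dependence to Markov chains. arXiv:2601.08184.

Zurkowski, R., Yüksel, S., Linder, T., 2013. On rates of convergence for Markov chains under random time state dependent drift criteria. arXiv:1312.4210.
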